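# Heavy Tails Are Free in the Factor Zoo: Minimax Estimation of Latent Factor Models with Many Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observed proxies identify the loadings of a latent factor model through their cross-covariance with the responses. Sharp optimality results for this matrix assume independent Gaussian observations, whereas financial data are heavy-tailed and dependent. We prove that Gaussian noise is the worst case. Every estimator for Gaussian matrix denoising can be converted into one for data that obey only a second moment bound, with the same bias and no larger mean squared error. The comparison is non-asymptotic, holds in every dimension, and has constant one. A converse shows that, for weak factors, the two problems have asymptotically the same minimax risk for every bounded target. For mixing time series with $N\asymp p$ responses and proxies and $T\gtrsim p$ observations, a polynomial-time jackknife detects every factor whose singular value $s$ lies above the threshold $Ts^2=\sqrt{Np}$. The number of factors may diverge, and the threshold is optimal when $Np\le T^2$. For weak factors and $p=o(T)$, we obtain the exact minimax risk for the loading space.

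## 1. Introduction

In a latent factor model, an $N$-dimensional series is driven by $K$ unobserved factors:
$$y_t=Af_t+\epsilon_t,\qquad t=1,\dots,T.\tag{1}$$
Principal component analysis (PCA) recovers the column space of $A$ when the factors dominate the errors. A second source of information is a $p$-dimensional vector $x_t$ of *proxies*, which are correlated with $f_t$ and uncorrelated with $\epsilon_t$. If $E(f_tx_t')$ has rank $K$, then
$$C=E(y_tx_t')=A\,E(f_tx_t')\tag{2}$$
has the same column space as $A$, whatever the covariance of the errors.

Fan, Ke and Liao (2021) used this type of identification with a few proxies. Motivated by the hundreds of return factors published in finance, Wan, Li, Lu and Song (2022) let $p$ grow and estimated $A$ by ridge reduced rank regression. Their theory needs independent sub-Gaussian observations and $p$ polynomially smaller than $T$. They leave four matters open: theory for heavy tails, serial dependence, the case $p\asymp T$, and the use of proxies to choose $K$. Their own application has serially correlated proxies, $p=99$ and $T=90$.

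These matters share one question: how much of the accuracy available under ideal Gaussian conditions survives when those conditions fail? The ideal benchmark is to observe
$$Y=C+\sigma W,\tag{3}$$
where $W$ has independent standard normal entries and $\sigma^2$ is of order $1/T$. No central limit theorem justifies (3) in high dimensions. For example, if each $y_tx_t'$ has one nonzero entry and $Np\gg T$, most entries of the sample cross-covariance are zero.

We show that the accuracy of (3) is nevertheless attainable. Instead of applying a Gaussian estimator to the sample cross-covariance, we estimate its *expectation* without bias, by a statistic that is affine in each observation. The variance of such a statistic is controlled by two moments, and it never exceeds the Gaussian variance.

### 1.1. Related literature

Weak factors without proxies are studied by Onatski (2012) and Fan, Yan and Zheng (2024). For two sets of variables, Bykhovskaya and Gorin (2023) analyze canonical correlation analysis (CCA), and Mergny and Zdeborová (2025) show that the singular vectors of the sample cross-covariance can miss detectable signals. The closest work is Du, Hu and Lepsveridze (2026). They establish the threshold $Ts^2=\sqrt{Np}$ for one factor and independent Gaussian observations with identity covariances, and they expect it to extend beyond Gaussian noise. The behavior of low-rank signals in (3) itself is known (Paul, 2007; Benaych-Georges and Nadakuditi, 2012; Miolane, 2017).

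Heavy tails are usually treated one problem at a time and up to constants, as in Lugosi and Mendelson (2019) and Fan, Wang and Zhu (2021). Catoni (2012) obtains the Gaussian constant for a scalar mean. Ding, Hopkins and Steurer (2020) reach the Gaussian recovery threshold for a rank-one spike in independent noise entries of finite variance, using self-avoiding walks. Their statistics are multilinear, as are those of Kong and Valiant (2018), and our construction builds on that idea. Kunisky (2021) compares low-degree likelihood ratios across exponential families. We know of no earlier comparison that covers all estimators and all laws with bounded second moments.

The ingredients are classical: Hoeffding's (1948) decomposition, the Fock space descriptions of Gaussian and Poisson variables (Bargmann, 1961; Last and Penrose, 2011), and the generalized jackknife (Schucany, Gray and Owen, 1971). Our random partitions play the role of color coding in Ding et al. (2020).

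### 1.2. Contributions

On the methodological side, we give an explicit map from estimators for (3) to estimators for heavy-tailed data. For polynomial estimators, there is also a jackknife version that accommodates time series.

On the theoretical side, Theorem 1 shows that the map never increases the mean squared error. Theorem 2 adds a dimension-free converse. Theorems 3 and 4 give the resulting limits for the loading space and the number of factors. They allow heavy tails, serial dependence, $p\asymp T$ and diverging $K$ at the same time.

Section 2 defines the estimators, Section 3 states their properties, and Section 4 lists what remains open. All proofs are in the appendix.

We write $M'$ for the transpose without conjugation and $M^*$ for the conjugate transpose. The Euclidean or Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\|\cdot\|$ is the operator norm. The letter $W$ denotes an array of independent standard normals, and $\Xi$ an independent array distributed as $(W_1+iW_2)/\sqrt2$. The nonzero singular values of $C$ are $s_1\ge\dots\ge s_K$, and $P$ is the orthogonal projector onto its column space.

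## 2. Methodology

Let $\delta$ be any estimator for (3), with values in a Euclidean space. Its mean function
$$F(M)=E\,\delta(M+\sigma W)$$
is smooth even when $\delta$ is not. Put $Z_t=y_tx_t'$ and draw $\tau\sim\mathrm{Poisson}(\lambda)$ independently of the data. With $\partial_Z$ the derivative in direction $Z$, define
$$\hat\delta=\Big[\prod_{t=1}^{\tau}\big(1+\lambda^{-1}\partial_{Z_t}\big)F\Big](0).\tag{4}$$
The random sample size costs little. For $\lambda=T-T^{2/3}$, the Chernoff bound gives $\Pr(\tau>T)\le\exp(-T^{1/3}/2)$.

When $\delta$ is a polynomial of degree at most $D$, there is a version that needs no derivatives. Let $Z_1,\dots,Z_n$ now be any unbiased estimates of $C$, with $n$ a multiple of $D$. Partition them uniformly at random into $D$ groups of equal size. For a set $S$ of groups, let $\bar Z_S$ be the average of the estimates in those groups. Draw $W$ and compute
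$$\frac1{D!}\sum_{\emptyset\ne S\subset\{1,\dots,D\}}(-1)^{D-|S|}\,|S|^D\,\delta(\bar Z_S+\sigma W).\tag{5}$$
Let $J(\delta)$ be the average of $B$ independent repetitions of (5).

**Proposition 1 (Risk of the jackknife).** *Suppose that $n\ge2D$ and that $Z_1,\dots,Z_n$ are independent, with mean $C$ and covariance operators at most $n(\sigma^2I+\Delta)$, where $\Delta\succeq0$. Then, for every real vector $c$,*
$$E|J(\delta)-c|^2\le\Big(e^{D^2/n}+\frac{(2e)^D}{B}\Big)\,E\big|\delta(C+\sigma W+\Delta^{1/2}\Xi)-c\big|^2 .$$

The excess covariance $\Delta$ need not be known. This matters because the factors add variance along the unknown loading space.

For the factor model we use two polynomials $h$ and $\tilde h$ of degree $O(\log N)$, constructed in Lemma 2. Both nearly vanish on the noise eigenvalues. Above them, $h$ applies a shrinkage and $\tilde h$ is nearly one. Let $D$ be twice the larger degree, $n=D\lceil\log^2T\rceil$ and $B=\lceil T(2e)^D\rceil$. The procedure has three steps.

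1. Form $n$ blocks of length $L=\lfloor T/n\rfloor-\lceil\sqrt T\rceil$, separated by gaps of length $\lceil\sqrt T\rceil$. Let $Z_b$ be the average of $y_tx_t'$ over block $b$. Put $T_0=nL$ and $\sigma^2=1/T_0$.
2. Compute $J(\delta)$ for $\delta(Y)=h(T_0YY'/p)$. Its projection onto the Frobenius ball of radius $\sqrt K$ is the estimator $\hat P$.
3. Compute $J(\delta)$ for $\delta(Y)=\operatorname{tr}\tilde h(T_0YY'/p)$. The nearest integer is the estimator $\hat K$.

When $N=O(T)$, the number $2^DB$ of evaluations is polynomial in $T$. Step 3 does not use $K$.

## 3. Theoretical Properties

### 3.1. Assumptions

**Assumption 1 (Moments and dependence).** *The process $(x_t,y_t)$ is strictly stationary, with $E(y_tx_t')=C$.*

(i) *For a known $v\ge0$, all $L\ge1$ and all $\Theta\in\mathbb R^{N\times p}$,*
$$\operatorname{Var}\Big(L^{-1/2}\sum_{t=1}^Ly_t'\Theta x_t\Big)\le|\Theta|^2+v|P\Theta|^2 .$$

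(ii) *Its $\beta$-mixing coefficients are bounded by a fixed sequence $\beta_m$ with $\beta_m\log^3m\to0$.*

To interpret (i), suppose that $E(x_tx_t')\preceq I$. Suppose also that, given all factors and proxies, the stacked errors have mean zero and covariance at most $I$. The errors then contribute at most $|\Theta|^2$. The factor part is uncorrelated with them and depends on $\Theta$ only through $P\Theta$. So (i) holds with $v$ a bound on the variance of normalized sums of $Af_tx_t'$.

Thus $v$ measures the strength of the factors relative to the errors. For independent Gaussian observations one may take $v=2\|A\operatorname{cov}(f_t)A'\|$. The errors need only two moments, and they may be dependent across both series and time.

**Assumption 2 (Dimensions and signal strengths).** *We have $p\to\infty$, $p=O(T)$, $N/p\to\gamma\in(0,\infty)$ and $K=o(p)$. For a fixed $\eta\in(0,1/2)$, we have $v\le1/\eta$ and*
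$$\theta_k:=\frac{Ts_k^2}{\sqrt{Np}}\in(0,1]\cup[1+\eta,1/\eta]\qquad\text{for all }k.$$

Assumption 2 is used only in Theorems 3 and 4.

### 3.2. Minimax risks

The first result holds for the mean of any random vector.

**Theorem 1 (Gaussian comparison).** *Let $Z_1,Z_2,\dots$ be adapted to a filtration $(\mathcal F_t)$, with*
$$E(Z_t\mid\mathcal F_{t-1})=C,\qquad E(\langle\Theta,Z_t\rangle^2\mid\mathcal F_{t-1})\le\lambda\sigma^2|\Theta|^2\quad\text{for all }\Theta .$$
*Let $\delta$ be any measurable function with $E|\delta(C+\sigma W)|^2<\infty$. Then the estimator (4) satisfies, for every vector $c$,*
$$E\hat\delta=E\delta(C+\sigma W),\qquad E|\hat\delta-c|^2\le E|\delta(C+\sigma W)-c|^2 .$$

**Remark 1.** Error probabilities transfer as well. Suppose that a rule selects one of finitely many models, such as a rank or a set of relevant proxies, and errs with probability $\alpha$ under (3). Encode its output as a standard basis vector, so that its mean squared error is $2\alpha$. Select the largest coordinate of $\hat\delta$. A wrong selection has squared error at least $1/2$, so it has probability at most $4\alpha$, however many models there are.

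Now fix any set $\mathcal C$ of $N\times p$ matrices and put $r=\sup_{C\in\mathcal C}|C|$. Fix any target $\varphi$ that maps $\mathcal C$ into a Euclidean unit ball. Let $R(T)$ be the minimax mean squared error for $\varphi(C)$ over all i.i.d. samples of size $T$ that satisfy Assumption 1 with $C\in\mathcal C$. Let $R_G(t)$ be the minimax mean squared error in (3) with $\sigma^2=1/t$.

**Theorem 2 (Equivalence).** *For all $N$, $p$ and $T\ge2$,*
$$R(T)\le R_G\Big(\frac{T-T^{2/3}}{1+v+r^2}\Big)+e^{-T^{1/3}/2}.$$
*If $r\le(200\log T)^{-1}$, then also*
$$R(T)\ge R_G\big(T(1+100\,r\log T)+6\big)-3T^{-3}.$$

**Remark 2.** For weak factors, with $v\to0$ and $r\log T\to0$, both arguments of $R_G$ are $T(1+o(1))$. The dimensions are unrestricted, and $\mathcal C$ may impose low rank, sparsity or any other constraint. The heavy-tailed problem then has the same minimax constants and phase transitions as the Gaussian one.

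We next turn to the loading space. Define
$$\rho(T,v)=1-\frac1K\sum_{k=1}^K\left(\frac{(T^2s_k^4-Np)_+}{T^2s_k^4+NTs_k^2+vNp}\right)^2 .$$
Let $R_P$ be the minimax value of $K^{-1}E|\hat P-P|^2$ over all processes that satisfy Assumption 1 with the given singular values.

**Theorem 3 (Loadings).** *Under Assumptions 1 and 2, the estimator of Section 2 satisfies, uniformly over these processes,*
$$K^{-1}E|\hat P-P|^2\le\rho(T,v)+o(1).$$
*If $v\ge2s_1^2$, then $R_P\ge\rho\big((\sqrt T+\sqrt p)^2,0\big)-o(1)$. If in addition $p=o(T)$ and $v\to0$, the estimator is asymptotically minimax and*
$$R_P=1-\frac1K\sum_{k=1}^K\left(\frac{(\theta_k^2-1)_+}{\theta_k^2+\theta_k\sqrt\gamma}\right)^2+o(1).$$

**Theorem 4 (Number of factors).** *Suppose that Assumptions 1 and 2 hold, and let $K_+=\#\{k:\theta_k>1\}$.*

(i) *$\Pr(\hat K=K_+)\to1$ uniformly. In particular, $\hat K$ is consistent for $K$ if $\theta_K\ge1+\eta$.*

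(ii) *Suppose that $\theta_K\le1-\eta$, $s_K<1$ and $v\ge2s_1^2$. Then no estimator of the number of factors is uniformly consistent over the processes with singular values $(s_1,\dots,s_{K-1})$ or $(s_1,\dots,s_K)$.*

The condition $s_K<1$ is automatic in (ii) when $Np\le T^2$. For $K=1$ and $p\asymp T$, part (ii) is due to Du et al. (2026). We include a short proof of the form needed here.

### 3.3. Discussions on the minimax risks

Consider Gaussian data with $x_t\sim N(0,I)$, $y_t=Cx_t+\epsilon_t$ and $\operatorname{cov}(\epsilon_t)=I-CC'$. Then $y_t\sim N(0,I)$, so PCA learns nothing. CCA needs $N+p<T$ and $s^2>\{Np/((T-N)(T-p))\}^{1/2}$. The method of Du et al. (2026) reaches $s^2>\sqrt{Np}/T$ for one factor. Theorems 3 and 4 reach that threshold for $o(p)$ factors, without Gaussianity, independence or known covariance matrices.

The lower bound in Theorem 3 comes from the Gaussian model in which the proxies span the factors exactly and the errors are white. This is the ideal case of Wan et al. (2022). When $p=o(T)$ and $v\to0$, it is therefore asymptotically least favorable among all processes in Assumption 1.

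### 3.4. Extension to accommodate strong factors

Strong factors are easier, and an elementary split-sample estimator suffices. Use step 1 with $n=4$, and take $D=2$, $B=1$, $\sigma=0$ and $\delta(Y)=YY'$. Let $\tilde P$ project onto the $K$ leading eigenvectors of $J(\delta)$.

**Proposition 2 (Strong factors).** *Under Assumption 1, suppose that $K$ is fixed, $v=O(N)$ and $s_k^2\asymp N$ for all $k$. Then, with $N$ fixed or growing,*
$$|\tilde P-P|^2=O_p\big(T^{-1}+pT^{-2}\big).$$

The corresponding bound of Wan et al. (2022) contains a term of order $p^2/T^2$ when the unexplained part of the factors does not vanish. It then gives the rate $1/T$ for $p=O(\sqrt T)$. Proposition 2 gives that rate for $p=O(T)$.

## 4. Discussion

For mean squared error and model selection, a second moment bound is enough to reproduce the performance of Gaussian matrix denoising. Several questions remain.

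First, the two bounds in Theorem 3 do not meet when $p\asymp T$ or when $v$ does not vanish. In those cases we have determined the threshold for $Np\le T^2$, but not the exact risk above it.

Second, the estimators use a known bound on the noise covariance. We have not shown how to adapt to an unknown bound without loss.

Third, (4) need not be efficiently computable, and the running time of (5) is a polynomial of possibly high degree. These estimators establish what is attainable, and we make no claim about their numerical performance.

## Appendix A. Proof of Propositions

### A.1. Proof of Proposition 1

We will see that (5) reproduces constants, so we may take $c=0$. Put $\Gamma=\sigma^2I+\Delta$ and $\xi=\Delta^{1/2}\Xi$. For a polynomial $G$, let $|\nabla^jG(M)|_\Gamma$ be the Hilbert–Schmidt norm of its $j$th derivative after $\Gamma^{1/2}$ is applied to each argument. Orthogonality of complex Gaussian monomials and Parseval's identity for Hermite polynomials give, for real or complex $M$,
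$$\sum_j\frac{|\nabla^jG(M)|_\Gamma^2}{j!}=E|G(M+\Gamma^{1/2}\Xi)|^2,\qquad\sum_j\frac{|\nabla^jF(M)|_{\sigma^2I}^2}{j!}=E|\delta(M+\sigma W)|^2.\tag{6}$$
The array $\Gamma^{1/2}\Xi$ has the law of $\sigma\Xi_0+\xi$, where $\Xi_0$ is an independent copy of $\Xi$. Conditioning on $\xi$ in (6) therefore yields
$$\sum_j|\nabla^jF(C)|^2_\Gamma/j!=E|\delta(C+\sigma W+\xi)|^2=:V.\tag{7}$$

If $\deg G\le n$, there is exactly one function $U_nG$ of $n$ arguments that is symmetric, affine in each argument, and equal to $G$ on the diagonal. With $(n)_j=n!/(n-j)!$, it is
$$U_nG(z_1,\dots,z_n)=\sum_{S\subset\{1,\dots,n\}}\frac{\nabla^{|S|}G(C)[z_b-C:b\in S]}{(n)_{|S|}} .$$
Uniqueness holds because a symmetric multilinear form is determined by its diagonal. At independent arguments with mean $C$ and covariance at most $n\Gamma$, the summands are orthogonal. Hence
$$E|U_nG|^2\le\sum_j\frac{n^j}{(n)_j}\,\frac{|\nabla^jG(C)|_\Gamma^2}{j!}.\tag{8}$$

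Apply the polarization identity to the homogeneous polynomial $(a,z)\mapsto a^D\delta(z/a+\sigma W)$. It shows that (5) is $U_D[\delta(\cdot+\sigma W)]$ evaluated at the $D$ group means. The conditional mean of (5) given the data is thus symmetric, affine in each $Z_b$, and equal to $F$ on the diagonal. So it is $U_nF$. Since $n^j/(n)_j\le e^{D^2/n}$ for $j\le D\le n/2$, (7) and (8) give $E|U_nF|^2\le e^{D^2/n}V$.

Next condition on $W$ and the partition. The group means are independent with covariance at most $D\Gamma$, and $D^j/(D)_j\le e^D$. By (8) and (6), the second moment of (5) is at most
$$e^DE|\delta(C+\xi+\sigma W+\sigma\Xi_0)|^2=e^DE\sum_{i,j}\frac{|\nabla^{i+j}F(C+\xi)|^2_{\sigma^2I}}{i!\,j!}\le(2e)^DV .$$
The repetitions are independent given the data, so $E|J(\delta)|^2\le E|U_nF|^2+(2e)^DV/B$. ∎

### A.2. Proof of Proposition 2

By Berbee's (1979) coupling lemma, the block averages coincide with independent copies of themselves, outside an event of probability at most $n\beta_{\lceil\sqrt T\rceil}\to0$. Apply Proposition 1 to these copies, with $\Delta(\Theta)=(\Theta+vP\Theta)/T_0$. For $\xi=\Delta^{1/2}\Xi$,
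$$E|\xi C'|^2=(N+Kv)|C|^2/T_0,\qquad E|\xi\xi'|^2\le2(N+Kv)^2p/T_0^2 .$$
Thus $|J(\delta)-CC'|^2=O_p\{N^2(T^{-1}+pT^{-2})\}$. The Davis–Kahan inequality $|\tilde P-P|\le2^{3/2}|J(\delta)-CC'|/s_K^2$ (Yu, Wang and Samworth, 2015) completes the proof. ∎

## Appendix B. Proof of Theorems in Section 3

### B.1. Some technical results

The following lemmas concern only Gaussian matrices and are proved in Appendix C. For $t>0$, put
$$\mathcal Y=(t/p)^{1/2}C+p^{-1/2}(W+\sqrt v\,P\Xi),\qquad\ell_k=ts_k^2/p,\qquad\Lambda=\operatorname{diag}(\ell_k).$$
Throughout, $N/p\to\gamma$, $K=o(p)$, and $\ell_1$ and $v$ are bounded. By orthogonal invariance we may take $C$ diagonal. Let $Y_1$ be the first $K$ rows of $\mathcal Y$, let $Y_2$ be the remaining rows, and put $Q=Y_2'Y_2$. The matrix $Y_2$ is real and independent of $Y_1$. Let $\nu$ be the Marchenko–Pastur limit of the spectral distribution of $Q$.

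**Lemma 1.** *Fix $b>(1+\sqrt\gamma)^2$, $\varepsilon>0$, and a uniformly bounded, uniformly Lipschitz family of complex functions on $[0,b]$. There is $c>0$ such that, for large $p$ and with probability at least $1-e^{-cp}$, we have $\|Q\|\le b$ and, for every $g$ in the family,*
$$\|Y_1g(Q)Y_1'-\nu(g)(I+\Lambda)\|\le\varepsilon,\qquad\|\bar Y_1g(Q)Y_1'-\nu(g)(I+\Lambda+vI)\|\le\varepsilon .$$

**Lemma 2.** *Under Assumption 2, there are real polynomials $h,\tilde h$ of degree $O(\log N)$, depending only on $N,\gamma,\eta,v$, such that for $t/T\to1$,*
$$K^{-1}E|h(\mathcal Y\mathcal Y')-P|^2\le\rho(T,v)+o(1),\qquad E|\operatorname{tr}\tilde h(\mathcal Y\mathcal Y')-K_+|^2\to0 .$$

**Lemma 3.** *In (3) with $\sigma^2=1/t$, give the left and right singular vectors of $C$ independent Haar distributions. The Bayes risk for the loss $K^{-1}|\hat P-P|^2$ is at least $\rho(t,0)-o(1)$.*

### B.2. Proof of Theorem 1

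The map $\delta\mapsto\hat\delta$ is linear and fixes constants. We may therefore take $c=0$ and $\delta$ scalar. Put $Y=C+\sigma W$.

First consider $e_\Theta(y)=\exp(\langle\Theta,y\rangle-\sigma^2|\Theta|^2/2)$. Its mean function is $\exp\langle\Theta,M\rangle$, so
$$\hat e_\Theta=u_\tau(\Theta),\qquad\text{where }u_n(\Theta)=\prod_{t\le n}\big(1+\langle\Theta,Z_t\rangle/\lambda\big).$$
Thus $E\hat e_\Theta=E(1+\langle\Theta,C\rangle/\lambda)^\tau=e^{\langle\Theta,C\rangle}=Ee_\Theta(Y)$.

Next let $\delta=\sum_ia_ie_{\Theta_i}$ be a finite sum, and define the matrix
$$k_{ij}=1+\langle\Theta_i+\Theta_j,C\rangle/\lambda+\sigma^2\langle\Theta_i,\Theta_j\rangle/\lambda .$$
Let $\kappa_t$ be the conditional second moment matrix of the vector $(1+\langle\Theta_i,Z_t\rangle/\lambda)_i$ given $\mathcal F_{t-1}$. The hypotheses give $0\preceq\kappa_t\preceq k$. Fix $n$ and put
$$V_t=\sum_{i,j}a_ia_j\,u_t(\Theta_i)u_t(\Theta_j)\,k_{ij}^{\,n-t},\qquad0\le t\le n .$$
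Then
$$V_{t-1}-E(V_t\mid\mathcal F_{t-1})=\sum_{i,j}a_ia_j\,u_{t-1}(\Theta_i)u_{t-1}(\Theta_j)\,(k-\kappa_t)_{ij}\,k_{ij}^{\,n-t}\ge0,$$
because entrywise products of positive semidefinite matrices are positive semidefinite. Hence $E(\hat\delta^2\mid\tau=n)=EV_n\le\sum_{i,j}a_ia_jk_{ij}^n$. Averaging over $\tau$ gives
$$E\hat\delta^2\le\sum_{i,j}a_ia_j\exp\big(\langle\Theta_i+\Theta_j,C\rangle+\sigma^2\langle\Theta_i,\Theta_j\rangle\big)=E\delta(Y)^2.\tag{9}$$

Finally, such finite sums are dense in $L^2$ of the law of $Y$. Let them converge to a general $\delta$. By (9), their images form a Cauchy sequence in $L^2$. Moreover,
$$F(M)=E\Big[\delta(Y)\exp\Big(\frac{\langle M-C,W\rangle}{\sigma}-\frac{|M-C|^2}{2\sigma^2}\Big)\Big],$$
so each derivative of $F$ at $0$ is a continuous linear functional of $\delta\in L^2$. The images therefore also converge pointwise to $\hat\delta$. Both assertions pass to the limit. ∎

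### B.3. Proof of Theorem 2

**Upper bound.** We have $E\langle\Theta,Z_t\rangle^2\le(1+v+r^2)|\Theta|^2$. Apply Theorem 1 with $\lambda=T-T^{2/3}$ and $\sigma^2=(1+v+r^2)/\lambda$. Return $\hat\delta$ if $\tau\le T$, and $0$ otherwise. The second case adds at most $\Pr(\tau>T)$ to the risk.

**Lower bound.** We construct a family of laws and convert any estimator for them into one for (3).

*Part 1: the laws.* Let $E_0$ denote expectation over independent uniform sign vectors $y^\circ\in\{\pm1\}^N$ and $x^\circ\in\{\pm1\}^p$. The matrix $Z=y^\circ x^{\circ\prime}$ is symmetrically distributed, and its entries are orthonormal. Put
$$\kappa=1+1/T,\qquad\psi=\kappa\langle C,Z\rangle,\qquad\zeta=50\,r\log T\le1/4,\qquad\mathcal B=\{|\psi|>\zeta\}.$$
Hypercontractivity gives $\|\langle\Theta,Z\rangle\|_{L^a}\le(a-1)|\Theta|$ for $a\ge2$ (O'Donnell, 2014, Theorem 9.21). With $a=8\log T$ we get $E_0|\psi|^a\le\zeta^aT^{-8}$, and hence
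$$E_0|\psi|^j1_{\mathcal B}\le T^{-8},\qquad0\le j\le4.\tag{10}$$

Draw $(x^\circ,y^\circ)$ with density $\pi=1+\psi1_{\mathcal B^c}\ge1-\zeta$. Set $x=x^\circ$. Set $y=y^\circ/\kappa$ on $\mathcal B^c$ and $y=\psi y^\circ/\kappa$ on $\mathcal B$. By symmetry, $E(yx')=E_0(\psi Z)/\kappa=C$. By symmetry, Cauchy–Schwarz and (10),
$$E(y'\Theta x)^2\le\kappa^{-2}(1+9T^{-4})|\Theta|^2\le|\Theta|^2 .$$
So these laws satisfy Assumption 1.

*Part 2: one observation.* Put $\omega=T^{-4}$ and $\varsigma^2=1-\zeta-\omega$. For a real function $g$ of the signs and $G=\kappa C+\varsigma W$, define
$$(\mathcal Kg)(G)=E_0\big[g\,(1+\langle G,Z\rangle)\big].$$
The map $\mathcal K$ does not depend on $C$, and it fixes constants. Let $\mu=E_0(g\pi)$, $V=E_0[(g-\mu)^2\pi]$ and $V_0=E_0(g-\mu)^2\le V/(1-\zeta)$.

Since $E_0\psi1_{\mathcal B}=0$, (10) gives $|E_0g(1+\psi)|\le|\mu|+\omega V_0^{1/2}$. Bessel's inequality gives $|E_0gZ|^2\le V_0$. Therefore
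$$E(\mathcal Kg)^2=\{E_0g(1+\psi)\}^2+\varsigma^2|E_0gZ|^2\le(1+\omega)\mu^2+(\omega+\omega^2+\varsigma^2)V_0\le(1+\omega)E_0(g^2\pi).\tag{11}$$

*Part 3: the sample.* Take any estimator with values in the unit ball and maximal risk $R'$. Let $f$ be its value at $(x_t^\circ,y_t^\circ/\kappa)_{t\le T}$. By (10), the mean squared error of $f$ under $\pi^{\otimes T}$ is at most $R'+4T^{-7}$.

Operator norms multiply under tensor products. Applying (11) to each coordinate of $f-\varphi(C)$ shows that $\mathcal K^{\otimes T}f$, evaluated at $T$ independent copies of $G$, has risk at most $(1+\omega)^T(R'+4T^{-7})$. The average of the copies is sufficient. After division by $\kappa$, it has the law (3) with
$$\sigma^{-2}=\kappa^2T/\varsigma^2\le T(1+2\zeta)+6 .$$
Let $R'\downarrow R(T)\le1$. Since $R_G$ is nonincreasing, $R_G(T(1+2\zeta)+6)\le R(T)+3T^{-3}$. ∎

### B.4. Proof of Theorem 3

**Upper bound.** We have $n=O(\log^3T)$, $D^2/n\to0$ and $T_0/T\to1$. Berbee's coupling replaces the block averages by independent copies, outside an event of probability at most $n\beta_{\lceil\sqrt T\rceil}\to0$. The loss is at most $4$, so that event contributes $o(1)$.

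By Assumption 1(i), Proposition 1 applies to the copies with $\Delta(\Theta)=vP\Theta/T_0$. It bounds the risk by $(1+o(1))K^{-1}E|h(\mathcal Y\mathcal Y')-P|^2$, where $t=T_0$. Projection onto a ball that contains $P$ cannot increase the loss. Lemma 2 gives the claim.

**Lower bound.** Let $y_t=Cx_t+\epsilon_t$, where all $x_t$ and $\epsilon_t$ are independent standard normal vectors. Then
$$\operatorname{Var}(y_t'\Theta x_t)\le|\Theta|^2+2|C'\Theta|^2\le|\Theta|^2+2s_1^2|P\Theta|^2,\tag{12}$$
so Assumption 1 holds.

Let $X=(x_1,\dots,x_T)'$ and $t=(\sqrt T+\sqrt p+T^{1/4})^2$. With probability tending to one, $\|X\|^2\le t$. On this event, and given $X$, the matrix
$$(C+t^{-1/2}W)X'+\tilde W(I-XX'/t)^{1/2}$$
has the law of $(y_1,\dots,y_T)$, where $\tilde W$ is an independent Gaussian array. So the sample can be simulated from (3), up to an event of vanishing probability. Estimators may be assumed to have norm at most $\sqrt K$, so Lemma 3 gives the bound.

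When $p=o(T)$ and $v\to0$, the two bounds agree and equal the displayed formula. ∎

### B.5. Proof of Theorem 4

Part (i) follows from the same coupling, Proposition 1, Lemma 2 and Chebyshev's inequality.

For (ii), place the first $K-1$ factors on the first $K-1$ coordinates, using the Gaussian regression of B.4. Let $N_1=N-K+1$, $p_1=p-K+1$ and $s=s_K$. Under the null hypothesis, the remaining coordinates of $y_t$ and $x_t$ are independent standard normals. Under the alternative, they keep their marginal laws and have cross-covariance $sab'$, where $a$ and $b$ are independent uniform unit vectors. This is a Gaussian regression with error covariance $I-s^2aa'$, so (12) still holds.

Let $(\tilde a,\tilde b)$ be an independent copy of $(a,b)$. By Mehler's formula, the second moment of the likelihood ratio is
$$E\{1-s^2(a'\tilde a)(b'\tilde b)\}^{-T}=\sum_{k\ge0}\frac{((2k-1)!!)^2}{(2k)!}\prod_{j<k}\frac{s^4(T+2j)(T+2j+1)}{(N_1+2j)(p_1+2j)} .$$
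Put $u=Ts^2+1$ and $m=\sqrt{N_1p_1}$, so that $u/m\le1-\eta+o(1)$. The first fraction is at most one. Each factor in the product is at most $\{(u+2j)/(m+2j)\}^2\le(u+2j)/(m+2j)$. By Gauss's hypergeometric sum, the series is at most
$$\sum_{k\ge0}\prod_{j<k}\frac{u+2j}{m+2j}=\frac{m-2}{m-u-2}=O(1).$$
By Cauchy–Schwarz, an event with vanishing null probability has vanishing probability under the alternative. Hence no estimator is consistent under both hypotheses. ∎

## Appendix C. Proof of Lemmas

### C.1. Proof of Lemma 1

For $a\le a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt{a'}$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). This gives $\|Q\|\le b$. Apply it also to the three real Gaussian arrays in $Y_1$, stacked together, and to their first $K$ columns. Since $K=o(p)$, this gives both assertions for $g=1$.

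By the Arzelà–Ascoli theorem and a finite union bound, it remains to treat one real Lipschitz function $g$, extended as a constant beyond $b$. The quantity $\bar g=p^{-1}\operatorname{tr}g(Q)$ is an $O(1/p)$-Lipschitz function of the underlying standard normals. Gaussian concentration and the Marchenko–Pastur theorem give $|\bar g-\nu(g)|\le\varepsilon$ with the required probability.

Condition on $Y_1$ and on the spectrum of $Q$. The eigenvectors of $Q$ are Haar distributed. For a fixed unit vector $u$, concentration on the sphere gives $|u'g(Q)u-\bar g|\le\varepsilon$, except with probability $2e^{-c\varepsilon^2p}$.

The real and imaginary parts of the rows of $Y_1$ span a space of dimension at most $2K$. Its unit sphere has a $1/4$-net of size at most $9^{2K}=e^{o(p)}$. So the compression of $g(Q)-\bar gI$ to this space has norm at most $2\varepsilon$. Combine this with the case $g=1$ and rescale $\varepsilon$. ∎

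### C.2. Proof of Lemma 2

**Part 1: the resolvent.** The map $z(w)=(1+w)(1+\gamma/w)$ takes $\{|w|>\sqrt\gamma\}$ conformally onto the complement of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Write $w=w(z)$ for its inverse. The Marchenko–Pastur equation reads $\int(z-x)^{-1}d\nu(x)=1/(1+w)$.

With $H(z)=(z-Y_2Y_2')^{-1}$, block inversion gives
$$(z-\mathcal Y\mathcal Y')^{-1}=\begin{pmatrix}0&0\\0&H(z)\end{pmatrix}+U(z)S(z)^{-1}U(z)',\tag{13}$$
where
$$U(z)=\begin{pmatrix}I\\H(z)Y_2Y_1'\end{pmatrix},\qquad S(z)=z\{I-Y_1(z-Q)^{-1}Y_1'\}.$$
Lemma 1 approximates $S(z)/z$ by $\operatorname{diag}\{(w-\ell_k)/(1+w)\}$. The corresponding approximation of $S(z)^{-1}$ is $\operatorname{diag}\{g_{\ell_k}(z)\}$, where
$$g_\ell(z)=\frac{w}{(w+\gamma)(w-\ell)}.$$
Put $q_v(w)=(w^2-\gamma)/(w^2+\gamma w+\gamma v)$. For $\ell>\sqrt\gamma$, the function $g_\ell$ has a simple pole at $z(\ell)$ with residue $q_0(\ell)$.

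**Part 2: the polynomials.** For large $T$, we have $\ell_k\le\sqrt\gamma(1+\eta/4)$ when $k>K_+$. When $k\le K_+$, we have $\ell_k\in\mathcal I=[\sqrt\gamma(1+3\eta/4),\,2\sqrt\gamma/\eta]$.

Let $\Omega_0$ be the closed disc centered at $0$ with radius $z(\sqrt\gamma(1+\eta/2))$. Let $\Omega_1$ be the set of points within a small fixed distance of the interval $z(\mathcal I)$. Choose the distance so that $\Omega_1$ is disjoint from $\Omega_0$ and $|\arg w(z)|<\pi/8$ near $\Omega_1$. Then
$$h_0(z)=q_v(w)^2/q_0(w)$$
is holomorphic and bounded near $\Omega_1$, uniformly in $v$.

We use the Bernstein–Walsh theorem (Ransford, 1995, Section 6.3). If a compact set has connected complement, any function that is holomorphic and bounded by one on a fixed neighborhood can be approximated on the set by polynomials of degree $m$, with error $O(\varrho^m)$ for a fixed $\varrho<1$.

We thus obtain $h$ and $\tilde h$ of degree at most $m=O(\log N)$, within $N^{-2}$ of $h_01_{\Omega_1}$ and $1_{\Omega_1}$, respectively, on $\Omega_0\cup\Omega_1$. By conjugation symmetry they can be taken real.

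**Part 3: the typical event.** Apply Lemma 1 with $b$ smaller than the radius of $\Omega_0$. Use the functions $1$, $(z-x)^{-1}$ and $x(\bar z-x)^{-1}(\tilde z-x)^{-1}$, for $z,\tilde z$ outside the interior of $\Omega_0$. We work on the resulting event, and the constants below do not depend on $\varepsilon$.

Outside the interiors of $\Omega_0$ and $\Omega_1$, the numbers $(w-\ell_k)/(1+w)$ are bounded away from zero. For small $\varepsilon$, all eigenvalues of $\mathcal Y\mathcal Y'$ therefore lie in these interiors. On the two boundaries, the resolvent is bounded and $S^{-1}=\operatorname{diag}(g_{\ell_k})+O(\varepsilon)$ in operator norm.

Every matrix on the segment from $S$ to its diagonal approximation is invertible on $\partial\Omega_1$. By the argument principle, $\det S$ has exactly $K_+$ zeros in $\Omega_1$. These are the eigenvalues in $\Omega_1$, so $|\operatorname{tr}\tilde h(\mathcal Y\mathcal Y')-K_+|\le1/N$.

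Now insert (13) in Cauchy's formula for $h(\mathcal Y\mathcal Y')$. The functions $H$ and $U$ are holomorphic on $\Omega_1$, and the error from approximating $S^{-1}$ has rank at most $K$ at each point of the contour. Hence
$$h(\mathcal Y\mathcal Y')=\sum_{k\le K_+}q_v(\ell_k)^2u_ku_k'+\mathcal E,\qquad|\mathcal E|=O(\varepsilon\sqrt K+N^{-3/2}),\tag{14}$$
where $u_k$ is the $k$th column of $U(z_k)$ and $z_k=z(\ell_k)$.

The matrix $\mathcal U=(u_1,\dots,u_{K_+})$ consists of the first $K_+$ columns of $U(z)$, multiplied by $\operatorname{diag}\{(z-z_k)^{-1}\}$ and integrated around $\partial\Omega_1$ with weight $1/(2\pi i)$. Lemma 1 gives
$$U(z)^*U(\tilde z)=I+(I+\Lambda+vI)\int\frac{x\,d\nu(x)}{(\bar z-x)(\tilde z-x)}+O(\varepsilon).$$
Differentiating $\int x(z-x)^{-1}d\nu=\gamma/w$ shows that the integral equals $\gamma/(\ell_k^2-\gamma)$ at $z=\tilde z=z_k$. Integrating in both variables therefore yields
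$$\mathcal U^*\mathcal U=\operatorname{diag}\Big\{1+\frac{\gamma(1+\ell_k+v)}{\ell_k^2-\gamma}\Big\}+O(\varepsilon)=\operatorname{diag}\{1/q_v(\ell_k)\}+O(\varepsilon).$$

So the sum in (14) has squared norm $\sum_{k\le K_+}q_v(\ell_k)^2+O(\varepsilon K)$. Its inner product with $P$ is exactly $\sum_{k\le K_+}q_v(\ell_k)^2$. Consequently,
$$K^{-1}|h(\mathcal Y\mathcal Y')-P|^2=\rho(T,v)+O(\varepsilon)+o(1).$$

**Part 4: the exceptional event.** The set $\Omega_0$ contains the unit disc, so Cauchy's estimates bound the coefficients of $h$ and $\tilde h$ by one. Both statistics are then bounded by $N(m+1)(1\vee\|\mathcal Y\|)^{2m}$. The fourth moment of this bound is polynomial in $N$, by the Gaussian norm inequality in C.1. By Cauchy–Schwarz, the exceptional event of probability $e^{-cp}$ contributes $o(1)$. Let $\varepsilon\to0$. ∎

### C.3. Proof of Lemma 3

Here $v=0$. Let $\Pi=E(P\mid\mathcal Y)$, so that the Bayes risk is $1-K^{-1}E|\Pi|^2$. Let $(\lambda_i,a_i)$ be orthonormal eigenpairs of $\mathcal Y\mathcal Y'$.

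Invariance of the prior gives $\Pi(O_1\mathcal YO_2')=O_1\Pi(\mathcal Y)O_1'$ for orthogonal $O_1,O_2$. Reflecting a pair of singular vectors leaves $\mathcal Y$ unchanged, as does any orthogonal map of the kernel of $\mathcal Y\mathcal Y'$. Thus $\Pi$ is diagonal in the basis $(a_i)$ and scalar on that kernel.

If $\gamma\le1$, put $\chi\equiv1$. If $\gamma>1$, the kernel contributes at most $K^2/(N-p)=o(K)$ to $|\Pi|^2$. Since $\mathcal Y'\mathcal Y\succeq Q$, the other eigenvalues then exceed $b_0=(\sqrt\gamma-1)^2/2$ with probability tending to one. In that case put $\chi(x)=\min(x/b_0,1)$.

In both cases, Jensen's inequality gives, for every $\varepsilon>0$,
$$K^{-1}E|\Pi|^2\le E\iint\chi(x)\chi(y)e^{-(x-y)^2/\varepsilon}\,d\pi(x,y)+o(1),\tag{15}$$
where $\pi$ is the probability measure that puts mass $(a_i'Pa_j)^2/K$ at $(\lambda_i,\lambda_j)$.

Condition on $C$ and use the coordinates of B.1. For fixed nonreal $z$, Lemma 1 and (13) show that the upper left $K\times K$ block of the resolvent is $\operatorname{diag}\{g_{\ell_k}(z)\}+o_p(1)$ in operator norm. In particular, $g_\ell(z)=\int(z-x)^{-1}d\mu_\ell(x)$ for a probability measure $\mu_\ell$ that depends continuously on $\ell$.

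The spectrum is bounded with probability tending to one, and linear combinations of resolvent functions are dense in the continuous functions on a compact interval. Hence, for continuous $\phi_1,\phi_2$,
$$\pi(\phi_1\otimes\phi_2)=K^{-1}\sum_k\mu_{\ell_k}(\phi_1)\mu_{\ell_k}(\phi_2)+o_p(1).$$
By the Stone–Weierstrass theorem, we may replace $\pi$ in (15) by $K^{-1}\sum_k\mu_{\ell_k}\otimes\mu_{\ell_k}$.

The formula for $g_\ell$ shows that $\mu_\ell$ has an atom of mass $q_0(\ell)$ at $z(\ell)$ if $\ell>\sqrt\gamma$, and an atom at $0$ if $\gamma>1$. Any other singularity is of inverse square root type, so there are no further atoms. The function $\chi$ removes the atom at $0$.

As $\varepsilon\downarrow0$, the integral against $\mu_\ell\otimes\mu_\ell$ therefore decreases to $q_0(\ell)^21\{\ell>\sqrt\gamma\}$. This limit is continuous in $\ell$, so Dini's theorem makes the convergence uniform on bounded sets. Thus $K^{-1}E|\Pi|^2\le1-\rho(t,0)+o(1)$. ∎

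## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Ding, J., Hopkins, S. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *NeurIPS*.

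Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Fan, J., Ke, Y. and Liao, Y. (2021). Augmented factor models with applications to validating market risk factors and forecasting bond risk premia. *J. Econometrics* 222.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data. *Ann. Statist.* 49.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. *COLT*.

Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.

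Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.

Mergny, P. and Zdeborová, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Schucany, W., Gray, H. and Owen, D. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.

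Wan, R., Li, Y., Lu, W. and Song, R. (2022). Mining the factor zoo: estimation of latent factor models with sufficient proxies. arXiv:2212.12845.

Yu, Y., Wang, T. and Samworth, R. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.
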